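# Efficient bargaining among moral agents: how much morality overturns the Myerson–Satterthwaite theorem?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Two privately informed agents with *homo moralis* preferences and degree of morality $\kappa<1$ choose their strategies behind a Veil of Ignorance about their roles. I ask whether they can reach the first best in some equilibrium of a mechanism that is never subsidised and that either can veto after learning her role and type. With bounded independent private values and finitely many alternatives, they can whenever $\kappa\ge 0.729$, whatever the priors and the dimension of types. The equilibrium is asymmetric and mixed, and it is supported by fines that are never paid. In the Myerson–Satterthwaite problem with continuous positive densities on a common interval, no pure or symmetric equilibrium is efficient, and neither is any equilibrium between partial altruists. Efficiency is impossible for all such priors if and only if $\kappa\le 1/3$, and it is impossible for some of them whenever $\kappa<\pi/(\pi+2)\approx0.611$. I also compute the exact threshold in a two-quality lemons market. Finally, with three or more parties and independent private values, any $\kappa\in(0,1)$ suffices.

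**JEL codes:** C78; D82; D91

**Keywords:** bilateral trade; mechanism design; *homo moralis*; Veil of Ignorance; altruism

## 1 Introduction

Private information makes bargaining wasteful. Myerson and Satterthwaite (1983) showed that when a buyer's valuation and a seller's cost are private, independent and continuously distributed on overlapping intervals, no voluntary and unsubsidised institution realises all gains from trade. The best such institution can lose almost half of them (Liu, Qin, Ren and Wang, 2026). Both results concern agents who care only about their own material payoffs.

Rivero-Wildemauwe (2025) proposes studying trade between agents with the *homo moralis* preferences of Alger and Weibull (2013). Each agent plans her conduct as a buyer and as a seller before learning her role. She puts weight $\kappa$, her degree of morality, on the payoff she would earn if her partner followed the same plan. That paper analyses a simultaneous-offer game with two types on one side of the market. When all trade is desirable, any $\kappa\in(0,1)$ removes the inefficient pure equilibria. The efficient equilibria that survive, however, are already available to selfish agents. This leaves open whether morality can overcome the Myerson–Satterthwaite obstacle, where selfish agents have no efficient equilibrium in any game.

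I answer that question, keeping the preferences and the Veil of Ignorance but allowing any trading mechanism that meets two requirements. It never pays out more than it collects, on or off the equilibrium path. And either party can walk away after learning her role and type, in which case both receive nothing.

The main result is that one degree of morality, bounded away from one, suffices for every two-party problem with bounded independent private values and finitely many alternatives. If $\kappa>0.7281\ldots$, some mechanism has a fully efficient equilibrium. The bound does not depend on the priors, the number of alternatives or the dimension of types. It covers the sale of one or many goods, joint projects and bargaining over externalities.

The construction rests on a distinction specific to universalisation. A moral agent cares about two encounters: the actual one with her partner, and a hypothetical one with someone who behaves as she does. If the two agents follow different conventions, a mechanism can treat these encounters differently. It can decide efficiently in the actual encounter, at a deficit, and recover the money by charging for good decisions in the hypothetical one. The difficulty is that an agent controls both sides of the hypothetical encounter and can coordinate them to avoid the charges. I show that a fixed fraction of first-best surplus can always be collected nonetheless.

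Converse results delimit this possibility. Consider bilateral trade with continuous positive densities on a common interval. Efficiency is impossible for every prior if and only if $\kappa\le1/3$, and no bound below $\pi/(\pi+2)$ works for all priors. For any $\kappa<1$, an efficient equilibrium must be both asymmetric and mixed. Altruism of any degree below one never delivers efficiency.

Two variations change the answer. In the adverse selection model of Rivero-Wildemauwe (2025), I find the exact threshold over all mechanisms, and it can be arbitrarily close to one. With three or more parties and independent private values, the threshold is zero.

The paper relates to work that escapes the Myerson–Satterthwaite theorem by changing property rights (Cramton, Gibbons and Klemperer, 1987) or dropping quasi-linearity (Garratt and Pycia, 2015). On social preferences, Kucuksenel (2012) shows that altruists trade more than selfish agents. The closest precedent is Bierbrauer and Netzer (2016), who use messages that are never sent to implement efficient outcomes among agents with known intention-based reciprocity. I share their idea that unreached outcomes can be instruments of design. Here those outcomes act through an agent's own universalised strategy, and with two parties their power is limited by the available surplus. Alger and Weibull (2017) and Sarkisian (2017) compare moralists with altruists in games and in team contracts.

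For selfish agents, the one-half guarantee of Liu et al. (2026) extends to matching markets (Bei, Li, Wu and Zhou, 2026) and to multidimensional markets (Bergemann, Cai, Wang, Wu and Xu, 2026). Those analyses involve deviations by one side at a time, so they do not yield the main result here. The worst-case priors of Liu et al. and Bei et al. do underlie my lower bound $\pi/(\pi+2)$.

Section 2 sets out the model and characterises what moral agents can attain. Section 3 treats private values, Section 4 adverse selection and Section 5 larger groups. Section 6 compares morality with altruism, and Section 7 concludes. Proofs are in the Appendix.

## 2 Framework

A *bargaining problem* has two roles, Buyer ($B$) and Seller ($S$), and a finite set $A$ of alternatives that includes a status quo $a_0$. The occupant of role $R$ privately observes a type $\theta_R$ in a standard Borel space $\Theta_R$. The two types are independent.

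At $\theta=(\theta_B,\theta_S)$, alternative $a$ is worth $u_R(a,\theta)$ in money to role $R$. Values are bounded and measurable, equal zero at $a_0$, and extend linearly to lotteries. They are *private* if $u_R$ depends on $\theta$ only through $\theta_R$. Write
$$u=u_B+u_S,\qquad W^*=E\max_{a\in A}u(a,\theta).$$
An allocation rule $x:\Theta_B\times\Theta_S\to\Delta(A)$ is *efficient* if $E\,u(x(\theta),\theta)=W^*$. All functions below are measurable.

**Definition 2.1.** A *mechanism* gives each role a message space containing a refusal message $\varnothing$. To each pair of messages it assigns a lottery over $A$ and bounded payments $t_B,t_S$ made by the two parties, such that:

- if either message is $\varnothing$, the outcome is $a_0$ and $t_B=t_S=0$;
- $t_B+t_S\ge0$ at every pair of messages.

Any excess of payments goes to an outsider. The mechanism sees roles and messages, but not identities. Imposing both conditions off the equilibrium path matters, because moral agents could otherwise be manipulated by subsidies or threats that arise only hypothetically.

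Players 1 and 2 are assigned to the two roles with equal probabilities. Each assignment defines a *contingent market*. Before the assignment, player $i$ chooses a strategy $(b_i,s_i)$, where $b_i$ maps buyer types to messages and $s_i$ maps seller types to messages. Let $\Pi^B(b,s)$ and $\Pi^S(b,s)$ be the expected values net of payments when the buyer follows $b$ and the seller follows $s$. Put $W=\Pi^B+\Pi^S$. As in Rivero-Wildemauwe (2025), player $i$ has utility
$$U_i=\frac{1-\kappa}{2}\Big[\Pi^B(b_i,s_j)+\Pi^S(b_j,s_i)\Big]+\frac{\kappa}{2}\,W(b_i,s_i).$$
Throughout, $\kappa\in[0,1)$. Up to a positive factor, utility is
$$\Pi^B(b_i,s_j)+\Pi^S(b_j,s_i)+\rho\,W(b_i,s_i),\qquad \rho=\frac{\kappa}{1-\kappa}.\tag{1}$$

An *equilibrium* is a Nash equilibrium of this game, possibly mixed. A mixed strategy is a jointly measurable family $(b_i^\omega,s_i^\omega)$ indexed by a private draw $\omega$ made behind the veil, and it is evaluated by the expectation of (1). A player thus universalises the strategy she actually adopts.

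An equilibrium is *efficient* if expected total material payoff equals $W^*$ in both contingent markets. Efficiency is *attainable* if some mechanism has an efficient equilibrium.

### 2.1 Benchmark: *Homo oeconomicus*

Consider an allocation rule $x$ and bounded expected payments $T_B(\theta_B)$ and $T_S(\theta_S)$. A *reporting rule* for a role maps each type to a reported type or to $\varnothing$. The truthful rule is $\mathrm{id}$. By convention, an allocation rule selects $a_0$, and a payment or loss is zero, whenever one of its arguments is $\varnothing$. Against a truthful partner, reporting rules $f$ and $g$ earn
$$J_B(f)=E\big[u_B(x(f(\theta_B),\theta_S),\theta)-T_B(f(\theta_B))\big],$$
$$J_S(g)=E\big[u_S(x(\theta_B,g(\theta_S)),\theta)-T_S(g(\theta_S))\big].$$

Call $(x,T_B,T_S)$ a *selfish scheme* if $\mathrm{id}$ maximises both $J_B$ and $J_S$. This is the ex-ante form of Bayesian incentive compatibility and interim participation. The scheme's *deficit* is $-ET_B-ET_S$.

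With private values, the Groves (1973) scheme maximises reported surplus and pays each party the other's expected value. Each party then receives the entire surplus and does best by telling the truth. It is an efficient selfish scheme with deficit $W^*$.

### 2.2 What moral agents can attain

For moral agents we must also record what happens when a strategy meets itself.

**Definition 2.2.** A *moral scheme* consists of $(x,T_B,T_S)$, a *hypothetical allocation rule* $y$ and a bounded *hypothetical loss* $z(\theta_B,\theta_S)\ge0$. Put
$$I(f,g)=E\big[u(y(f(\theta_B),g(\theta_S)),\theta)-z(f(\theta_B),g(\theta_S))\big],$$
$$J(f,g)=J_B(f)+J_S(g)+\rho I(f,g).$$
The scheme is *admissible* if $ET_B+ET_S\ge0$ and $(\mathrm{id},\mathrm{id})$ maximises $J$ over all pairs $(f,g)$.

**Proposition 2.3.** *Consider any bargaining problem.*

1. *The allocation rule of any equilibrium of any mechanism, averaged over the two contingent markets, is the rule $x$ of an admissible scheme.*
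2. *For every admissible scheme, some mechanism has an equilibrium with allocation rule $x$ in both contingent markets. In it, nobody refuses, payments sum to zero at every realisation, and each player mixes equally between two strategies.*

The mechanism in part 2 asks each party for a type and a label from $\{1,2,3,4\}$. Player 1 uses label 1 or 2, and Player 2 uses label 3 or 4. Each keeps the same label in both roles. Labels from different pairs trigger $x$. Equal labels, which occur only in the hypothetical encounter, trigger $y$ and $z$. Distinct labels from the same pair trigger a fine. A player who borrows a label from her partner's pair therefore incurs the fine half the time.

The mixing has a population reading. The same construction is a pure-strategy equilibrium among four traders, one for each label, when each trader meets either member of the other pair with equal probability.

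Efficiency is thus attainable exactly when some admissible scheme has an efficient $x$. A scheme admissible at $\rho$ remains admissible at $\rho'>\rho$ if $(y,z)$ is applied with probability $\rho/\rho'$, and the status quo with no loss otherwise. Hence efficiency, once attainable, stays attainable at every higher degree of morality.

## 3 Asymmetric information: Private values

### 3.1 A degree of morality that suffices for every problem

Define
$$\gamma=\max_{0<p<1}\frac{1-2p}{\ln(1/p)}=0.3733\ldots,\qquad \bar\kappa=\frac1{1+\gamma}=0.7281\ldots$$
The following is the main result.

**Proposition 3.1.** *Consider any bargaining problem with private values.*

1. *If a selfish scheme has deficit less than $\gamma\,\frac{\kappa}{1-\kappa}\,W^*$, then its allocation rule arises in an equilibrium of some mechanism, with payments that sum to zero on the equilibrium path.*
2. *If $\kappa>\bar\kappa$, efficiency is attainable.*

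Part 1 says that morality can replace an outside subsidy proportional to $\kappa/(1-\kappa)$. Part 2 applies it to the Groves scheme. Smaller degrees of morality also help. Any deficit-free selfish scheme can be mixed with the Groves scheme, with any weight below $\min\{\gamma\rho,1\}$ on the latter. This closes that fraction of its gap to the first best.

To see where the money comes from, let each role submit a *bid*, which is a claimed valuation of the alternatives. The hypothetical decision maximises the sum of the bids. A bid costs $p$ times the first-best surplus it would generate, if it were true, against a random partner.

At $p=1$, no way of coordinating the two roles produces more hypothetical surplus than it costs. At low $p$, truthful bidding leaves a net gain of $(1-2p)W^*$. The agent's best net gain must therefore fall by a definite amount as $p$ rises to one. It falls at a rate equal to her expenditure divided by $p$. So at some intermediate price she spends almost $\gamma W^*$ or more. The argument never has to identify her optimal bids, which is why it needs no assumptions on the priors.

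### 3.2 The Myerson–Satterthwaite problem

A *Myerson–Satterthwaite problem* has two alternatives, trade and no trade. The buyer's valuation $v$ and the seller's cost $c$ are independent. Their distributions $F$ and $G$ have continuous positive densities on $[0,1]$. Here $W^*=E(v-c)^+$. Define
$$h(v,c)=\frac{1-F(v)}{F'(v)}+\frac{G(c)}{G'(c)},\qquad L=E\big(2(v-c)-h\big)^+.$$

**Proposition 3.2.**

1. *In every Myerson–Satterthwaite problem, efficiency is attainable only if*
$$\kappa\ \ge\ \frac{W^*}{W^*+L}\ >\ \frac13 .$$
2. *For every $\kappa>1/3$, efficiency is attainable in some Myerson–Satterthwaite problem.*
3. *For every $\kappa<\pi/(\pi+2)$, efficiency is unattainable in some Myerson–Satterthwaite problem.*

Together with Proposition 3.1, this gives the following picture.

| Degree of morality | Myerson–Satterthwaite problems in which efficiency is attainable |
|---|---|
| $\kappa\le 1/3$ | none |
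| $1/3<\kappa<\pi/(\pi+2)$ | some, but not all |
| $\bar\kappa<\kappa<1$ | all |

The lower bound has a simple source. Efficient trade creates a deficit of $W^*$. The hypothetical encounter is worth at most $\rho W^*$, and it can be charged for at most twice, once in each role. Information rents make this bound strict, so $2\rho>1$.

As an illustration, let $v$ and $c$ be uniform, so that $W^*=1/6$. Take $\kappa=4/7$, that is, $\rho=4/3$. Add to the Groves scheme a fee of $1/6$ for reporting $v\ge1/2$, and the same fee for reporting $c\le1/2$. Let hypothetical trade occur exactly when both fees are paid, and set $z=0$.

Suppose a player pays with probability $q$ as a buyer and $q'$ as a seller, and put $\bar q=(q+q')/2$. Her weighted moral term is at most
$$\tfrac43\,qq'(1-\bar q)\le\tfrac43\,\bar q^{\,2}(1-\bar q)\le \bar q/3,$$
and $\bar q/3$ is what she pays in fees. Truthful reporting achieves equality and raises $1/6$, exactly the deficit. Since $L=4/27$, the uniform threshold lies between $9/17\approx0.529$ and $4/7\approx0.571$.

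The asymmetry and the mixing in these constructions are both necessary.

**Proposition 3.3.** *In a Myerson–Satterthwaite problem with $\kappa<1$, no mechanism has an efficient equilibrium in pure strategies, or an efficient symmetric equilibrium.*

In either kind of equilibrium, the hypothetical encounter would have to be efficient too, because the players could otherwise gain by reproducing the actual encounter in it. An efficient hypothetical rule gives away all its value as information rents and raises nothing.

The proof for pure strategies also applies if the lottery itself is universalised, with the hypothetical partner drawing afresh from it. Under that convention, Proposition 3.1 needs the four-trader reading of Section 2.2.

## 4 Asymmetric information: Adverse selection

Now take the quality model of Rivero-Wildemauwe (2025). The seller knows whether her item has high quality, which has probability $\lambda\in(0,1)$, or low quality. An item of quality $Q\in\{h,l\}$ costs her $r_Q$ and is worth $v_Q$ to the uninformed buyer. Let $v_e=\lambda v_h+(1-\lambda)v_l$.

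When $\lambda$ is low, that paper's game has no pure equilibrium for any $\kappa\in(0,1)$. Allowing all mechanisms gives an exact answer for every $\lambda$.

**Proposition 4.1.**

1. *Suppose all trade is desirable, with $0<r_l<v_l<r_h<v_h$. Efficiency is attainable if and only if*
$$\kappa\ge\frac{r_h-v_e}{(1-\lambda)(v_h-r_l)}.$$
2. *Suppose low-quality trade is undesirable, with $0<v_l<r_l<r_h<v_h$. Efficiency is attainable if and only if*
$$\kappa\ge\max\left\{\frac{r_h-\lambda v_h-(1-\lambda)r_l}{(1-\lambda)(v_h-r_l)},\ \frac{r_h-r_l}{v_h-v_l}\right\}.$$

*Whenever efficiency is attainable, a fixed price attains it in a symmetric pure equilibrium.*

At a fixed price, a moral seller may part with a good item below cost, since refusing would also destroy the trade in her hypothetical encounter. The constraint common to both cases comes from a joint deviation. She could stop buying, give up the moral term altogether and sell only lemons.

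Both thresholds are below one. They tend to one as $v_h\to r_h$ and $v_l\to r_l$, with costs and $\lambda$ fixed. Private values therefore cannot be dropped from Proposition 3.1.

## 5 More than two parties

Suppose now that $n$ players are assigned uniformly at random to $n$ roles. There are finitely many alternatives, and values are bounded, independent and private. A strategy specifies a message for every role and type. One refusal imposes the status quo, with no payments.

Following Alger and Weibull (2016, 2017), a player's utility is her expected material payoff when each other player's strategy is replaced by her own, independently and with probability $\kappa$. For $n=2$ this is the utility of Section 2. Mixed strategies are evaluated as in that section.

**Proposition 5.1.** *Let $n\ge3$ and $\kappa\in(0,1)$. In every such problem, some mechanism whose payments sum to zero at every message profile has an efficient symmetric mixed equilibrium.*

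With two players, a transfer between an agent and her imitator cancels out of the moral term. With three, she also imagines being imitated by some players but not by others, and those others can be made to pay her. A zero-sum bet that rewards matching labels then looks favourable to everyone, much as bets do under differing priors (Eliaz and Spiegler, 2007). Large stakes secure participation.

The proposition covers public goods, for which selfish agents face the impossibility result of Mailath and Postlewaite (1990). It also covers bilateral trade when a third party, with no interest in the good, stands behind the same veil. In that setting the slightest morality does make efficient trade attainable.

## 6 A comparison with altruism

Return to two players, and let each maximise her own material payoff plus $\alpha$ times her partner's.

**Proposition 6.1.** *In a Myerson–Satterthwaite problem with $\alpha\in[0,1)$, no equilibrium of any mechanism has an efficient allocation rule in either contingent market.*

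This benchmark follows from a standard envelope argument. Kucuksenel (2012) studies what altruists can achieve short of the first best.

An altruist behaves as if she maximised her own payoff plus $\alpha/(1-\alpha)$ times total surplus, which resembles (1). But the surplus she cares about is that of the actual encounter, so the designer must set $y=x$. Moral agents can do better because the two rules can differ.

## 7 Discussion

Kantian morality can create efficient equilibria where no mechanism for selfish or partially altruistic agents has one. With two parties and independent private values, a degree of morality of $0.729$ always suffices. In the Myerson–Satterthwaite problem, a degree of one third never does.

These are results about the existence of an efficient equilibrium, as is the theorem they overturn. The mechanisms depend on the priors and on $\kappa$, and they may have other equilibria. The two-party construction uses fines off the equilibrium path. Participation is voluntary in terms of the agents' own preferences, so some types may accept a material loss for a moral gain.

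I have not determined the least degree of morality that suffices for all two-party private-value problems. Propositions 3.1 and 3.2 place it between $\pi/(\pi+2)$ and $\bar\kappa$. The lower bound uses deviations in one role at a time, while the upper bound guards against all joint deviations. Closing the gap requires knowing how much an agent can gain by coordinating her two roles.

## References

Alger, I. and J. W. Weibull (2013). Homo moralis: preference evolution under incomplete information and assortative matching. *Econometrica* 81, 2269–2302.

Alger, I. and J. W. Weibull (2016). Evolution and Kantian morality. *Games and Economic Behavior* 98, 56–67.

Alger, I. and J. W. Weibull (2017). Strategic behavior of moralists and altruists. *Games* 8(3), 38.

Balcan, M.-F., A. Blum and Y. Mansour (2008). Item pricing for revenue maximization. *ACM Conference on Electronic Commerce*.

Bei, X., B. Li, W. Wu and S. Zhou (2026). Second-best gains from trade in matching markets. arXiv:2609.18724.

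Bergemann, D., Y. Cai, K. Wang, J. Wu and R. Xu (2026). Second-best trade is half efficient in multidimensional markets. arXiv:2611.14489.

Bierbrauer, F. and N. Netzer (2016). Mechanism design and intentions. *Journal of Economic Theory* 163, 557–603.

Börgers, T. and P. Norman (2009). A note on budget balance under interim participation constraints: the case of independent types. *Economic Theory* 39, 477–489.

Chawla, S., Y. Teng and C. Tzamos (2019). Buy-many mechanisms are not much better than item pricing. *ACM Conference on Economics and Computation*.

Cramton, P., R. Gibbons and P. Klemperer (1987). Dissolving a partnership efficiently. *Econometrica* 55, 615–632.

d'Aspremont, C. and L.-A. Gérard-Varet (1979). Incentives and incomplete information. *Journal of Public Economics* 11, 25–45.

Eliaz, K. and R. Spiegler (2007). A mechanism-design approach to speculative trade. *Econometrica* 75, 875–884.

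Garratt, R. and M. Pycia (2015). Efficient bilateral trade. Working paper.

Groves, T. (1973). Incentives in teams. *Econometrica* 41, 617–631.

Kucuksenel, S. (2012). Behavioral mechanism design. *Journal of Public Economic Theory* 14, 767–789.

Liu, Z., Y. Qin, Z. Ren and Z. Wang (2026). Second-best bilateral trade is 1/2 efficient. arXiv:2606.03849.

Mailath, G. J. and A. Postlewaite (1990). Asymmetric information bargaining problems with many agents. *Review of Economic Studies* 57, 351–367.

Myerson, R. B. and M. A. Satterthwaite (1983). Efficient mechanisms for bilateral trading. *Journal of Economic Theory* 29, 265–281.

Rivero-Wildemauwe, J. I. (2025). Trade among moral agents with information asymmetries. arXiv:2505.20551.

Safronov, M. (2018). Coalition-proof full efficient implementation. *Journal of Economic Theory* 177, 659–677.

Sarkisian, R. (2017). Team incentives under moral and altruistic preferences: which team to choose? *Games* 8(3), 37.

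## A Appendix to Section 2

**Proof of Proposition 2.3, part 1.** Fix an equilibrium and define a scheme as follows.

- Let $x(\theta)$ be the lottery produced by the messages $(b_i^\omega(\theta_B),s_j^{\omega'}(\theta_S))$, averaged over the independent draws $\omega,\omega'$ and the two assignments $i\ne j$.
- Let $T_R(\theta_R)$ be the same average of role $R$'s payment, taken also over the other role's type.
- Let $y(\theta)$ and $z(\theta)$ be the lottery and the sum of payments at $(b_i^\omega(\theta_B),s_i^\omega(\theta_S))$, averaged over $\omega$ and $i$.

Since $t_B+t_S\ge0$ everywhere, $z\ge0$ and $ET_B+ET_S\ge0$.

Given $(f,g)$, player $i$ can deviate to $(b_i^\omega\circ f,\ s_i^\omega\circ g)$, refusing whenever $f$ or $g$ prescribes $\varnothing$. The average over $i$ of her payoff (1) from this unilateral deviation is $J(f,g)$. The average equilibrium payoff is $J(\mathrm{id},\mathrm{id})$. Hence the scheme is admissible. ∎

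**Proof of Proposition 2.3, part 2.** Lower $T_B$ on $\Theta_B$ by the constant $ET_B+ET_S\ge0$. This raises $J(\mathrm{id},\mathrm{id})$ by that constant and raises every $J(f,g)$ by no more. We may therefore assume $ET_B+ET_S=0$.

Role $R$ either refuses or sends a report $\hat\theta_R$ and a label in $\{1,2,3,4\}$. The labels form the pairs $\{1,2\}$ and $\{3,4\}$. If nobody refuses, there are three cases.

1. If the labels belong to different pairs, the outcome is $x(\hat\theta)$ and
$$t_B=-t_S=T_B(\hat\theta_B)-T_S(\hat\theta_S)+ET_S.$$
2. If the labels are equal, the outcome is $y(\hat\theta)$ and $t_B=t_S=z(\hat\theta)/2$.
3. Otherwise, the outcome is $a_0$ and $t_B=t_S=K$.

Let $H>0$ bound the absolute material payoff of either role in cases 1 and 2, and set $K=(3+8\rho)H$. This defines a mechanism.

The payments in case 1 are the usual balancing transfers (d'Aspremont and Gérard-Varet, 1979; Börgers and Norman, 2009). Against a truthful partner, role $R$'s expected payment in that case is $T_R(\hat\theta_R)$.

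Suppose Player 2 reports truthfully and draws label 3 or 4 with equal probabilities. Take any strategy of Player 1. Let $e_R$ be the probability that it uses label 3 or 4 in role $R$. Replace all her labels by 1, keeping her reports and refusals. I claim that this does not lower (1).

Consider first her material payoff. Types that used label 1 or 2 are unaffected. A type that used label 3 or 4 earned at most $(H-K)/2$ and now earns at least $-H$. Her material gain is therefore at least
$$\tfrac12(K-3H)(e_B+e_S)=4\rho H(e_B+e_S).$$

Next consider her hypothetical encounter. Nothing changes for pairs of types that involve a refusal. If both types used labels in $\{1,2\}$, total payoff is unchanged or rises from $-2K$ to at least $-2H$. The remaining pairs have probability at most $e_B+e_S$, and total payoff falls by at most $4H$ on them. The weighted moral loss is thus at most $4\rho H(e_B+e_S)$, which proves the claim.

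After the replacement, her payoff is $J(f,g)\le J(\mathrm{id},\mathrm{id})$ for some $(f,g)$. Truthful reporting with the constant label 1, or the constant label 2, attains this bound. The same argument applies to Player 2. The proposed strategies form an equilibrium, and only case 1 occurs on its path. ∎

## B Appendix to Section 3

The first lemma supplies the revenue. Its last step, integrating demand over a range of prices, is a device from item pricing (Balcan, Blum and Mansour, 2008; Chawla, Teng and Tzamos, 2019). The choice of fees is what makes that range independent of the problem.

**Lemma B.1.** *Suppose values are private, and let $D<\gamma W^*$. There are an allocation rule $y$ and bounded fees $\tau_B(\theta_B),\tau_S(\theta_S)$ with $E\tau_B+E\tau_S\ge D$, such that $(\mathrm{id},\mathrm{id})$ maximises*
$$E\big[u(y(f(\theta_B),g(\theta_S)),\theta)-\tau_B(f(\theta_B))-\tau_S(g(\theta_S))\big]\tag{2}$$
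*over all pairs of reporting rules.*

*Proof.* Write $\theta_R(a)$ for the value of $a$ to type $\theta_R$. For vectors $m,n\in\mathbb R^A$ that vanish at $a_0$, put
$$w(m,n)=\max_{a\in A}\,[m(a)+n(a)]\ge0,$$
and let $a^*(m,n)$ be the first maximiser in a fixed order. If either argument is $\varnothing$, put $w=0$ and $a^*=a_0$.

Let $p_0$ attain the maximum defining $\gamma$. Choose $\varepsilon>0$ such that
$$(1-2p_0)W^*-6\varepsilon>D\ln(1/p_0).\tag{3}$$
For each role, choose a finite set of *bids*: vectors vanishing at $a_0$, such that every type is within $\varepsilon$ of some bid in the maximum norm. Define
$$\varphi_B(m)=E\,w(m,\theta_S),\qquad \varphi_S(n)=E\,w(\theta_B,n).$$
For maps $\beta,\sigma$ from buyer and seller types to bids or $\varnothing$, define
$$Y(\beta,\sigma)=E\,u\big(a^*(\beta(\theta_B),\sigma(\theta_S)),\theta\big),$$
$$\Phi(\beta,\sigma)=E\varphi_B(\beta(\theta_B))+E\varphi_S(\sigma(\theta_S)),$$
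$$V(p)=\sup_{\beta,\sigma}\,\big[Y(\beta,\sigma)-p\,\Phi(\beta,\sigma)\big].$$

*Step 1: the supremum is attained.* Temporarily allow independent random bids, with probabilities $\beta_m(\theta_B)$ and $\sigma_n(\theta_S)$. These range over weak* compact subsets of finite products of $L^\infty$ spaces. By independence and private values, the objective is a polynomial in the finitely many integrals $E\beta_m$, $E[\beta_m\theta_B(a)]$, $E\sigma_n$ and $E[\sigma_n\theta_S(a)]$. It is therefore weak* continuous and has a maximiser.

For fixed $\sigma$, the objective is maximised type by type by a non-random $\beta$. Replace $\beta$ in this way, and then do the same for $\sigma$. Denote the resulting non-random maximiser by $(\beta_p,\sigma_p)$.

*Step 2: $V(1)=0$.* For bids $m,n$ and $a=a^*(m,n)$, we have $m(a)+n(a)\ge0$. Hence
$$\theta_B(a)+\theta_S(a)\le[m(a)+\theta_S(a)]+[\theta_B(a)+n(a)]\le w(m,\theta_S)+w(\theta_B,n).$$
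The outer inequality also holds if $m$ or $n$ is $\varnothing$, since its left side is then zero. Put $m=\beta(\theta_B)$ and $n=\sigma(\theta_S)$, and take expectations. Independence gives $Y\le\Phi$. Always choosing $\varnothing$ gives $Y=\Phi=0$, so $V(1)=0$.

*Step 3: a lower bound at $p_0$.* Let each type submit a bid within $\varepsilon$ of itself. Then $Y\ge W^*-4\varepsilon$ and $\Phi\le2W^*+2\varepsilon$. Therefore
$$V(p_0)\ge(1-2p_0)W^*-6\varepsilon.$$

*Step 4: choice of the price.* The function $V$ is convex and Lipschitz. Since $V(p')\ge Y(\beta_p,\sigma_p)-p'\Phi(\beta_p,\sigma_p)$, with equality at $p'=p$, we have $V'(p)=-\Phi(\beta_p,\sigma_p)$ wherever the derivative exists.

If $p\,\Phi(\beta_p,\sigma_p)<D$ for all $p\in[p_0,1]$, Step 2 would give
$$V(p_0)=-\int_{p_0}^1V'(p)\,dp\le D\ln(1/p_0).$$
This contradicts Step 3 and (3). So $p\,\Phi(\beta_p,\sigma_p)\ge D$ for some $p$. For that $p$, set
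$$y(\theta)=a^*(\beta_p(\theta_B),\sigma_p(\theta_S)),\qquad \tau_B=p\,\varphi_B\circ\beta_p,\qquad\tau_S=p\,\varphi_S\circ\sigma_p.$$
Expression (2) equals $Y-p\Phi$ evaluated at $(\beta_p\circ f,\sigma_p\circ g)$, with refusals mapped to $\varnothing$. It is at most $V(p)$, and truthful reporting attains $V(p)$. ∎

**Proof of Proposition 3.1.** Let $(x,T_B,T_S)$ be a selfish scheme with deficit $D<\gamma\rho W^*$. If $\rho=0$, it is already admissible with any $y$ and $z=0$.

Otherwise, apply Lemma B.1 to $D/\rho$. Take the moral scheme with rules $x$ and $y$, payments $T_R+\rho\tau_R$ and $z=0$. Its expected payments sum to at least zero. Its objective is the sum of the two selfish objectives and $\rho$ times (2), and truthful reporting maximises each of these. The scheme is admissible, so Proposition 2.3 gives part 1.

If $\kappa>\bar\kappa$, then $\gamma\rho>1$. For $W^*>0$, part 1 applies to the Groves scheme. For $W^*=0$, the mechanism that always keeps the status quo is efficient. ∎

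In a Myerson–Satterthwaite problem, identify $x$ and $y$ with probabilities of trade.

**Lemma B.2.** *Suppose a moral scheme in a Myerson–Satterthwaite problem has $ET_B+ET_S\ge0$, and no deviation in a single role increases $J$. If $x$ is efficient, then*
$$\rho\,E\big[(2(v-c)-h)\,y\big]\ge W^*.\tag{4}$$
*In particular, $y$ is not efficient.*

*Proof.* Let $h_B=(1-F)/F'$ and $h_S=G/G'$. Define $v(q)$ by $1-F(v(q))=q$. It is continuously differentiable, with $-qv'(q)=h_B(v(q))$. Evaluating $x,y,z$ at $(v(q),c)$, put
$$X(q)=E_c[x+\rho y],$$
$$N(q)=E_c\big[v(q)\,x+\rho\big((v(q)-c)y-z\big)\big]-T_B(v(q)).$$
When $g=\mathrm{id}$, a buyer with value $v$ who reports $v(q)$ contributes $N(q)+(v-v(q))X(q)$ to $J_B+\rho I$. A buyer who refuses contributes zero.

For $t\in(0,1)$, let type $v(tq)$ report $v(q)$ for each $q\in[0,1]$, and let all lower types refuse. This deviation is unprofitable, so
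$$t\int_0^1\big[N(q)+(v(tq)-v(q))X(q)\big]dq\le\int_0^1N(q)\,dq.$$
Rearrange, divide by $1-t$ and let $t\uparrow1$. Bounded convergence gives
$$E[vx]-ET_B+\rho E[(v-c)y-z]\ge E[h_B(x+\rho y)].$$
The same argument, with sellers overstating their costs, gives
$$-E[cx]-ET_S+\rho E[(v-c)y-z]\ge E[h_S(x+\rho y)].$$
Add the two inequalities and use $z\ge0$ and $ET_B+ET_S\ge0$:
$$E[(v-c-h)x]+\rho E[(2(v-c)-h)y]\ge0.$$

Finally,
$$E[h_B\mathbf 1\{v>c\}]=E[h_S\mathbf 1\{v>c\}]=\int_0^1(1-F(p))G(p)\,dp=W^*>0.$$
For efficient $x$, the first term above is therefore $-W^*$, which proves (4). For efficient $y$, the left side of (4) would be zero. ∎

**Proof of Proposition 3.2, part 1.** Proposition 2.3 and Lemma B.2 give $\rho L\ge W^*$, or $\kappa\ge W^*/(W^*+L)$. Since $h>0$ almost everywhere, $L<2W^*$. ∎

**Proof of Proposition 3.2, part 2.** By the monotonicity noted in Section 2.2, it suffices to treat $\rho\in(1/2,3/4]$.

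*The problem.* Take $0<\delta\le1/20$, and put $\eta=\delta/16$ and $v_0=1-2\delta$. Let $v$ and $\tilde v=1-c$ have the same continuous positive density on $[0,1]$, bounded by $\eta$ on $[0,1-\delta]$. Call a type or report *high* if its $v$ or $\tilde v$ is at least $v_0$, and *low* otherwise. Define
$$\chi=P(v\ge v_0)\ge1-\eta,$$
$$\mu=E\big[(v_0+\tilde v-1)\mathbf 1\{\tilde v\ge v_0\}\big]\ge(1-\eta)(1-4\delta)\ge\rho .$$

*The scheme.* Start from the Groves scheme. In each role, add a fee of $\rho(\mu-\delta)$ for a high report and a rebate of $\rho(1-\chi+\delta)$ for a low one. Set $y=1$ if both reports are high, and $y=0$ otherwise. Set $z=1$ if both are low, and $z=0$ otherwise.

Expected net fees total $2\rho[\chi\mu-(1-\chi)^2-\delta]$, which tends to $2\rho>1$ as $\delta\to0$. For small $\delta$ they cover the deficit $W^*\le1$.

*Deviations in one role.* Say that a type *switches* if it refuses or sends a report in the other class. Given $(f,g)$, let $d_R$ be the probability of switching in role $R$, and put $\bar d_R=\min\{d_R,\eta\}$. Let $e_R$ be the probability of being high and refusing.

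When $g=\mathrm{id}$, the weighted moral term net of fees for buyer type $v$ is $\rho[\chi(v-v_0)+\delta]$ after a high report, $\rho\delta$ after a low report and $0$ after refusal. A switching type thus loses at least $\rho\chi\min\{|v-v_0|,\delta\}$ on this account.

Now $16\bar d_B\le\delta$, and types within $16\bar d_B$ of $v_0$ have probability at most $32\eta\bar d_B\le d_B/2$. So switching types of mass at least $d_B/2$ each lose at least $16\rho\chi\bar d_B\ge8\rho\bar d_B$.

In the Groves part of the payoff no type gains, and a high type that refuses loses at least $\mu\ge\rho$. Altogether,
$$J(\mathrm{id},\mathrm{id})-J(f,\mathrm{id})\ge\rho\,(e_B+4d_B\bar d_B).\tag{5}$$
The corresponding inequality holds for the seller.

*Joint deviations.* The cross-difference
$$C=J(f,g)-J(f,\mathrm{id})-J(\mathrm{id},g)+J(\mathrm{id},\mathrm{id})$$
equals $\rho$ times the same cross-difference of $I$. The integrand of the latter vanishes unless both types switch, and it never exceeds 4.

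If both switching types are high, the integrand is $(v-c)-\mathbf 1\{\text{both report low}\}$. This is at most 1, and at most 0 unless one of them refuses. Pairs in which both types switch and at least one is low have probability at most $\bar d_Bd_S+\bar d_Sd_B$. Since $(d_B-d_S)(\bar d_B-\bar d_S)\ge0$,
$$C\le\rho\big[e_B+e_S+4(\bar d_Bd_S+\bar d_Sd_B)\big]\le\rho\big[e_B+e_S+4(d_B\bar d_B+d_S\bar d_S)\big].$$
Together with (5) and its counterpart, this gives $J(f,g)\le J(\mathrm{id},\mathrm{id})$. The scheme is admissible, and Proposition 2.3 applies. ∎

**Proof of Proposition 3.2, part 3.** I use reflected priors of the kind introduced by Liu et al. (2026). The ratio $2/\pi$ below is the sharp Lagrangian coefficient of Bei et al. (2026) at multiplier one.

Let $v$ and $1-c$ have the same decreasing quantile function $v(q)$, and put $\psi(q)=2v(q)+qv'(q)$. Then
$$W^*=\iint_{[0,1]^2}\big(v(q)+v(q')-1\big)^+dq\,dq',\qquad L=\iint_{[0,1]^2}\big(\psi(q)+\psi(q')-2\big)^+dq\,dq'.\tag{6}$$
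With $k(q)=\min\{1,q^{-2}\}$ and $\varepsilon\in(0,1)$, evaluate these integrals at
$$v_\varepsilon(q)=\frac{k(q/\varepsilon)-\varepsilon^2}{1-\varepsilon^2}.$$
Here $\psi=2$ for $q<\varepsilon$ and $\psi<0$ for $q>\varepsilon$, so $L=2\varepsilon^2$. Rescaling and Fatou's lemma give
$$\liminf_{\varepsilon\to0}\frac{W^*}{\varepsilon^2}\ge\iint_{\mathbb R_+^2}\big(k(q)+k(q')-1\big)^+dq\,dq'=\int_0^1\frac{dp}{\sqrt{p(1-p)}}=\pi .$$
The middle equality holds because the integrand is the length of $\{p:1-k(q')<p<k(q)\}$, and $\{q:k(q)>p\}$ has length $p^{-1/2}$.

Thus, if $\kappa<\pi/(\pi+2)$, we have $W^*/(W^*+L)>\kappa$ for small $\varepsilon$. Approximate $-v_\varepsilon'$ in $L^1[0,1]$ by continuous positive functions with integral one. These define Myerson–Satterthwaite problems, and both integrals in (6) converge. The strict inequality holds for a close enough approximation, and part 1 applies. ∎

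**Proof of Proposition 3.3.** Suppose an equilibrium is efficient. By Proposition 3.2, $\rho>1/2$. It suffices to show that the players' average moral term is at least $W^*$. The rule $y$ constructed in Appendix A would then be efficient, contradicting Lemma B.2.

Suppose first that the equilibrium is symmetric. A player can use $(b^\omega,s^{\omega'})$, with two independent draws from the common mixed strategy. Her material payoff is unchanged, and her expected moral term becomes $W^*$. Her equilibrium moral term must be at least as large.

Suppose instead that the equilibrium is pure. Write $\Pi^R_{ij}=\Pi^R(b_i,s_j)$ and $W_{ij}=W(b_i,s_j)$, so that $W_{12}=W_{21}=W^*$. Player $i$ gains from neither $(b_j,s_i)$ nor $(b_i,s_j)$. Hence
$$\Pi^B_{jj}+\rho W^*\le\Pi^B_{ij}+\rho W_{ii},\qquad \Pi^S_{jj}+\rho W^*\le\Pi^S_{ji}+\rho W_{ii}.$$
Summing the four inequalities gives
$$(2\rho-1)(W_{11}+W_{22}-2W^*)\ge0 ,$$
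so $W_{11}+W_{22}\ge2W^*$. ∎

## C Appendix to Section 4

**Proof of Proposition 4.1.** Put $\Delta_Q=v_Q-r_Q$, so that $W^*=\lambda\Delta_h+(1-\lambda)\Delta_l^+$. Substituting $\rho=\kappa/(1-\kappa)$ shows that the stated conditions are equivalent to
$$(1+\rho)W^*\ge(1-\lambda)(r_h-r_l-\rho\Delta_h)\tag{7}$$
and, when $\Delta_l<0$,
$$\rho(\Delta_h-\Delta_l)\ge r_h-r_l.\tag{8}$$

*Necessity.* Take an admissible scheme with efficient $x$, and write $p_Q=-T_S(Q)$. The high-quality seller does not gain by refusing, so
$$p_h-r_h+\rho(\Delta_hy_h-z_h)\ge0,$$
and hence $p_h\ge r_h-\rho\Delta_h$.

A player can refuse as a buyer, refuse as a high-quality seller, and report $h$ as a low-quality seller. This earns $(1-\lambda)(p_h-r_l)$. Truthful reporting earns at most $(1+\rho)W^*$, which proves (7).

If $\Delta_l<0$, the low-quality item is not traded. Neither seller type gains by imitating the other, so
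$$p_h-r_h+\rho(\Delta_hy_h-z_h)\ge p_l+\rho(\Delta_hy_l-z_l),$$
$$p_l+\rho(\Delta_ly_l-z_l)\ge p_h-r_l+\rho(\Delta_ly_h-z_h).$$
Adding gives $\rho(\Delta_h-\Delta_l)(y_h-y_l)\ge r_h-r_l$, which implies (8).

*Sufficiency.* Let trade occur at the price $p=\max\{r_l,\ r_h-\rho\Delta_h\}$ unless someone refuses. Suppose a player's partner always accepts as a buyer, and sells quality $Q$ exactly when $\Delta_Q>0$.

If the player accepts as a buyer, selling quality $Q$ changes her payoff by $p-r_Q+\rho\Delta_Q$, times the probability of $Q$. This is non-negative when $\Delta_Q>0$. When $\Delta_l<0$, it is non-positive for $Q=l$, by (8) and the choice of $p$. Copying her partner is therefore optimal among these strategies, and it earns $(1+\rho)W^*$.

If she refuses as a buyer, her moral term is zero. Since $p\le r_h$, she earns at most $(1-\lambda)(p-r_l)$, which is at most $(1+\rho)W^*$ by (7). ∎

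## D Appendix to Section 5

**Proof of Proposition 5.1.** Each role $j$ either refuses or submits a report $\hat\theta_j$ and a label $\ell_j\in\{-1,1\}$. If nobody refuses, the mechanism chooses an alternative $a^*(\hat\theta)$ that maximises reported surplus and makes two sets of transfers.

*Base transfers.* These follow Safronov (2018). For $k=0,\dots,n$, let $V_j^k$ be the expectation of $u_j(a^*(\theta),\theta_j)$ when the first $k$ types are fixed at their reports and the rest are drawn from the priors. For each ordered pair $j\ne k$, role $j$ pays role $k$ the amount $V_j^k-V_j^{k-1}$.

If $j$ is truthful, her value is $V_j^n$. Her *base payoff*, meaning her value net of these transfers, is then
$$V_j^0+\sum_{k=1}^n\big(V_k^j-V_k^{j-1}\big).$$
The other reports are independent of $\theta_j$, so the sum has mean zero.

Thus, absent refusals, each truthful role earns $V_j^0$ in expectation, however the others report. The transfers sum to zero. So if the roles outside a set $C$ are truthful, the total base payoff of $C$ is at most $W^*-\sum_{j\notin C}V_j^0$, and truthful reporting attains this bound.

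*The bet.* Role $j$ also receives
$$K\Big(\ell_j\sum_{k\ne j}\ell_k-\frac1n\sum_{i\ne k}\ell_i\ell_k\Big),$$
where the last sum runs over ordered pairs. These receipts sum to zero.

*Equilibrium.* Let each player toss a fair coin behind the veil, use the resulting label in every role and report truthfully. Suppose one player instead adopts an arbitrary strategy $\xi$. Let $P_C(\xi)$ be the expected total payoff of the roles in $C$ when they follow $\xi$ and the others play as proposed. Her utility is
$$\sum_{C\ne\emptyset}w_{|C|}P_C(\xi),\qquad w_m=\frac{\kappa^{m-1}(1-\kappa)^{n-m}}{n}.$$
The weights are positive and satisfy $\sum_C w_{|C|}\le\sum_C|C|\,w_{|C|}=1$.

Let $e_C$ be the probability that some role in $C$ refuses under $\xi$, and put $e=\max_je_{\{j\}}$. Let $H$ bound each role's absolute base payoff. Replacing refusals by truthful reports shows that the base part of $P_C(\xi)$ exceeds its proposed value by at most $nHe_C\le n^2He$.

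Labels outside $C$ are independent and have mean zero. With $m=|C|$, the bet therefore contributes at most
$$K\Big(1-\frac mn\Big)m(m-1)(1-e_C)$$
to $P_C(\xi)$. Either of the two proposed strategies attains this expression with $e_C=0$.

Keeping only the losses from sets of size two, and using $\sum_{|C|=2}e_C\ge e$, the gain from $\xi$ is at most
$$e\big[n^2H-2K(1-2/n)\,w_2\big].$$
Since $n\ge3$, this is non-positive for large $K$. ∎

## E Appendix to Section 6

**Proof of Proposition 6.1.** Fix an equilibrium and one contingent market. Put $\rho=\alpha/(1-\alpha)$. Up to a positive factor, the occupant of role $R$ maximises $\Pi^R+\rho W$ in that market.

Let $x$ be the market's allocation rule and $T_B,T_S$ its expected payments given each role's type. Set $y=x$, and let $z(\theta)$ be the expected sum of payments at $\theta$. Neither occupant gains by imitating other types or by refusing, so this scheme satisfies the hypotheses of Lemma B.2. If $x$ were efficient, $y$ would be efficient too, which that lemma rules out. ∎
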